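\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.0in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand\RR{\mathbb{R}}
\newcommand\EE{\mathbb{E}}
\newcommand\Var{\mathbf{Var}}
\newcommand\Gap{\mathbf{Gap}}
\newcommand\cE{\mathcal{E}}
\newcommand\cD{\mathcal{D}}
\newcommand\cG{\mathcal{G}}
\newcommand\cX{\mathcal{X}}

\title{Adjacent Swaps Suffice for Parallel Tempering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Parallel tempering samples from a multimodal distribution by running $L+1$ chains at different temperatures and swapping samples between adjacent levels. Many stronger exchange rules have been proposed, up to infinite swapping, which redraws the assignment of samples to levels from all $(L+1)!$ possibilities. We prove that no exchange rule improves the spectral gap by more than a factor $O(L^{5+\log_2 3})$. The bound is uniform in the target, the temperatures and the local moves, and it needs no assumption on modes or overlaps. The reason is that, for arbitrary samples and temperatures, polynomially many adjacent swaps simulate a step of infinite swapping. We also show that inserting temperatures costs at most a polynomial in $L$ and the inverse overlap of the original levels. In the other direction, adjacent swaps can need order $L^3\log L$ steps to relax, and no comparison with infinite swapping holds once two parameters are tempered.
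\end{abstract}

\section{Introduction}
Markov chains with local moves can take a very long time to travel between the modes of a distribution. Parallel tempering \cite{geyer} addresses this by keeping one sample at each of $L+1$ temperatures and letting adjacent levels trade samples. Lower bounds on its spectral gap are known under various conditions on the target \cite{mz,wsh,ls,son,rudzis}. In particular, Lee and Shen \cite{ls} prove a bound containing the factor $B^{O(\log L)}$, where $B$ is a bottleneck ratio. Their evidence that this factor is necessary rests on adjacency: a sample cannot cross the ladder by adjacent swaps without displacing $\Omega(\log L)$ others at once. It is natural to ask how much this restriction costs. Practitioners have removed it in many ways, with swaps between all pairs \cite{brenner,cs}, state-dependent proposals \cite{lm}, general permutations \cite{io,latz}, and infinite swapping \cite{dupuis}. Chodera and Shirts \cite{cs} approximate a full resampling of the permutation by repeated swaps, choosing their number empirically. To our knowledge, it was not known whether any of these rules can mix rapidly on a target where parallel tempering does not.

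We show that they cannot, provided the number of levels is polynomial. For every target and every ladder, the spectral gap of parallel tempering is within a fixed polynomial in $L$ of that of any exchange rule. Repeating the swap move polynomially many times, which needs no new evaluation of the target, brings it within an absolute constant. The proof uses the recursive swap of \cite{ls}, and shows that each level of that recursion costs only a factor of 3 when it is measured against a direct swap. The same estimate shows that refining a ladder with good overlap cannot destroy rapid mixing. We then give two constructions that mark the limits of these results.

\section{Preliminaries}
Let $P$ be a transition kernel that is reversible with respect to $\mu$. We write $\cE_P(f)=\langle f,(I-P)f\rangle_\mu$ and
$$\Gap(P)=\inf_{f}\frac{\cE_P(f)}{\Var_\mu(f)},$$
where $f$ ranges over nonconstant functions in $L_2(\mu)$. If $P$ is nonnegative definite and the state space is finite, then \cite{lp}
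\begin{equation}\label{tv}
\|P^t(x,\cdot)-\mu\|_{\mathrm{TV}}\le \tfrac12\,\mu(x)^{-1/2}e^{-t\,\Gap(P)}.
\end{equation}

\paragraph{Parallel tempering.} Let $(\cX,\lambda)$ be a $\sigma$-finite measure space, let $U:\cX\to\RR$ be measurable, and let $\beta_0<\dots<\beta_L=1$ with $L\ge1$. Level $i$ has probability density $\pi_i\propto e^{\beta_iU}$ with respect to $\lambda$. Taking $U=\log\pi$ gives the usual choice $\pi_i\propto\pi^{\beta_i}$. Taking $\lambda$ to be a prior and $U$ a log-likelihood gives likelihood tempering. The chain has state space $\cX^{L+1}$ and stationary density $\pi_{pt}(\theta)=\prod_i\pi_i(\theta_i)$. Norms and adjoints are taken in $L_2(\pi_{pt})$.

\paragraph{Basic notations.} Throughout,
$$n=L+1,\qquad \Gamma=168\,n^{5+\log_23}.$$
For a permutation $\sigma$ of $\{0,\dots,L\}$, let $\theta_\sigma=(\theta_{\sigma(0)},\dots,\theta_{\sigma(L)})$. We call this a rearrangement of $\theta$. We write $(i,j)\theta$ and $(i,j)\sigma$ for the result of exchanging the entries at levels $i$ and $j$. The Metropolis swap of these two levels has Dirichlet form
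$$\cD_{ij}(f)=\frac12\int\min\{\pi_{pt}(\theta),\pi_{pt}((i,j)\theta)\}\,\big(f(\theta)-f((i,j)\theta)\big)^2\,\lambda^{\otimes n}(\mathrm d\theta).$$

\paragraph{Transition kernels.} Let $T_i$ be any $\pi_i$-reversible kernel, acting on coordinate $i$. The update move is $T=\frac12I+\frac1{2n}\sum_iT_i$. The swap move $Q$ holds with probability $\frac12$, and otherwise attempts a Metropolis swap at a uniformly chosen adjacent pair. Both are nonnegative definite, and
$$\cE_T=\frac1{2n}\sum_{i=0}^L\cE_{T_i},\qquad \cE_Q=\frac1{2L}\sum_{k=1}^L\cD_{k-1,k}.$$
As in \cite{wsh}, the parallel tempering kernel is $P_{pt}=QTQ$.

\paragraph{Exchange rules.} An \emph{exchange rule} is any kernel $R$ that preserves $\pi_{pt}$ and moves each state to one of its rearrangements. It need not be reversible or efficiently computable. The corresponding tempering chain is
$$P_R=R^*TR,$$
which is reversible and nonnegative definite. Thus $P_{pt}=P_Q$, and $P_{Q^s}$ is parallel tempering with each swap move repeated $s$ times. \emph{Infinite swapping} is the rule
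$$\Pi f(\theta)=\sum_\sigma\mu_\theta(\sigma)f(\theta_\sigma),\qquad \mu_\theta(\sigma)=\frac{\pi_{pt}(\theta_\sigma)}{\sum_\tau\pi_{pt}(\theta_\tau)}.$$
Since $\lambda^{\otimes n}$ is invariant under permutations, $\Pi$ is the orthogonal projection onto the symmetric functions. An exchange rule is a contraction that fixes every symmetric function, and a contraction has the same fixed vectors as its adjoint. Hence $R\Pi=\Pi R=\Pi$.

\paragraph{The swap chain.} Call a matrix $w=(w(i,a))_{0\le i,a\le L}$ with positive entries $\mathrm{TP}_2$ (totally positive of order two) if
\begin{equation}\label{tp}
w(i,a)\,w(i',a')\ge w(i,a')\,w(i',a)\quad\text{whenever }(i-i')(a-a')\ge0.
\end{equation}
We call its rows \emph{levels} and its columns \emph{samples}. It defines a distribution $\mu(\sigma)\propto\prod_iw(i,\sigma(i))$ on permutations. For a function $F$ on permutations, let
$$D_{ij}(F)=\frac12\sum_\sigma\min\{\mu(\sigma),\mu((i,j)\sigma)\}\,\big(F(\sigma)-F((i,j)\sigma)\big)^2.$$
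The \emph{swap chain} $Q_w$ is the lazy Metropolis chain for $\mu$ with uniformly chosen adjacent swaps. Its Dirichlet form is $\frac1{2L}\sum_kD_{k-1,k}$.

Given a state $\theta$, number its samples in nondecreasing order of $U$. Then $w(i,a)=e^{\beta_iU(\theta_a)}$ is $\mathrm{TP}_2$, $\mu=\mu_\theta$, and $Q$ moves among the rearrangements of $\theta$ according to $Q_w$. With $F(\sigma)=f(\theta_\sigma)$, averaging over $\theta\sim\pi_{pt}$ gives
\begin{equation}\label{avg}
\EE\,\Var_{\mu_\theta}(F)=\|f-\Pi f\|^2,\qquad \EE\,D_{ij}(F)=\cD_{ij}(f),
\end{equation}
because $\Pi$ preserves $\pi_{pt}$.

\paragraph{Tools for bounding spectral gaps.} For every exchange rule,
\begin{equation}\label{form}
\cE_{P_R}(f)=\|f\|^2-\|Rf\|^2+\cE_T(Rf).
\end{equation}
Since $T$ is nonnegative definite, we also have
\begin{equation}\label{tri}
\cE_T(f)\le2\cE_T(g)+2\|f-g\|^2\quad\text{for all }f,g.
\end{equation}
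Suppose $R$ is reversible and nonnegative definite, as $Q$ and $\Pi$ are. Then $\|f-Rf\|^2\le\cE_R(f)\le\|f\|^2-\|Rf\|^2\le2\cE_R(f)$, so Eq~(\ref{form}) and Eq~(\ref{tri}) give
\begin{equation}\label{add}
\tfrac13(\cE_R+\cE_T)\le\cE_{P_R}\le4(\cE_R+\cE_T).
\end{equation}
Finally, we use Enflo's inequality \cite{enflo}. If $x$ is uniform on $\{\pm1\}^r$ and $x^{(j)}$ is $x$ with coordinate $j$ negated, then
\begin{equation}\label{enf}
\EE\big(g(x)-g(-x)\big)^2\le\sum_{j=1}^r\EE\big(g(x)-g(x^{(j)})\big)^2.
\end{equation}
In the Fourier--Walsh expansion, the two sides are $4\sum_{|S|\text{ odd}}\hat g(S)^2$ and $4\sum_S|S|\hat g(S)^2$.

\section{Lower Bound on the Spectral Gap}
Our main result compares parallel tempering with an arbitrary exchange rule.

\begin{theorem}\label{main}
For every $U$, every choice of temperatures and kernels $T_i$, every exchange rule $R$ and every integer $s\ge1$,
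$$\Gap(P_{Q^s})\ge\frac1{11}\min\Big\{1,\frac s\Gamma\Big\}\,\Gap(P_R).$$
In particular,
$$\Gap(P_{pt})\ge\frac{\Gap(P_R)}{O\big((L+1)^{5+\log_23}\big)}.$$
\end{theorem}

Unlike the bounds in \cite{wsh,ls}, this involves no partition into modes, no overlap and no bottleneck ratio. Up to a polynomial in $L$, a lower bound for any exchange rule is therefore a lower bound for parallel tempering, and an upper bound for parallel tempering applies to every exchange rule. Theorem~\ref{main} comes from the following statement about permutations.

\begin{theorem}\label{swap}
For every $\mathrm{TP}_2$ matrix $w$, we have $\Gap(Q_w)\ge1/\Gamma$. Moreover, there is an absolute constant $C_0$ such that, for every $\sigma$ and $\varepsilon\in(0,\frac12)$,
$$\|Q_w^s(\sigma,\cdot)-\mu\|_{\mathrm{TV}}\le\varepsilon\quad\text{whenever }s\ge C_0\,\Gamma n^3\log n\,\log(1/\varepsilon).$$
\end{theorem}

For such $s$, the first $N$ steps of $P_{Q^s}$ and of $P_\Pi$ from any common starting state can be coupled to agree with probability at least $1-2N\varepsilon$.

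The closest earlier results are the following. When the $\beta_i$ are equally spaced, the acceptance probability of a swap does not depend on its location. In that case the proof of Fill's conjecture by Greaves and Zhu \cite{gz} gives $\Gap(Q_w)=\Omega(L^{-3})$. We will see in Theorem~\ref{upper} that this bound is false for general ladders. Dyer, Jerrum and M\"uller \cite{djm} prove rapid mixing when all pairs may be swapped and $w$ is a 0--1 matrix with staircase support. The algorithm of Jerrum, Sinclair and Vigoda \cite{jsv} samples approximately from $\mu$ in polynomial time, but it uses a different chain and gives no bound for $Q_w$.

The proof has two parts. We first compare a long swap with adjacent swaps, and then bound the variance by long swaps. The recursion in \cite{ls} swaps two distant levels by three swaps through their midpoint. There are two orders in which to do this. The next lemma uses Eq~(\ref{tp}) to choose between them without passing through unlikely states.

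\begin{lemma}\label{three}
For $i<k<j$, we have $D_{ij}\le3(D_{ik}+D_{kj})$.
\end{lemma}
\begin{proof}
Fix the samples at all other levels. Name the three remaining samples $1,2,3$ in increasing order, and write an arrangement by listing the samples at levels $i,k,j$. The six arrangements form a hexagon
$$123-213-231-321-312-132-123.$$
Its sides are the swaps in $D_{ik}+D_{kj}$, and its three long diagonals are the swaps in $D_{ij}$. Let $v$ be the corresponding $3\times3$ submatrix of $w$, and let
$$r_{st}=\frac{v(s,t+1)\,v(s+1,t)}{v(s,t)\,v(s+1,t+1)}\in(0,1],\qquad s,t\in\{1,2\}.$$
With $c=r_{11}r_{22}\,\mu(123)$, direct computation gives
$$\mu(213)=r_{11}\mu(123),\quad\mu(132)=r_{22}\mu(123),\quad\mu(231)=c\,r_{21},\quad\mu(312)=c\,r_{12},\quad\mu(321)=c\,r_{12}r_{21}.$$
Define a random set $V$ of arrangements. It always contains $123$, $213$ and $132$. It contains $231$ with probability $r_{21}$ and, independently, $312$ with probability $r_{12}$. It contains $321$ exactly when it contains both of these. For every side or long diagonal $\{\eta,\eta'\}$,
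$$\min\{\mu(\eta),\mu(\eta')\}\ge c\,\Pr(\eta,\eta'\in V),$$
with equality for the diagonals. So it suffices to prove, for each outcome of $V$, that the sum of squared increments of $F$ over diagonals inside $V$ is at most 3 times the sum over sides inside $V$.

If $|V|=3$, there is no diagonal. If $|V|=4$, there is one, its ends are joined by three sides inside $V$, and Cauchy--Schwarz applies. If $|V|=6$, both quadratic forms are diagonal in the Fourier basis of $\mathbb Z_6$. At frequency $t$, the first has eigenvalue $0$ for even $t$ and $2$ for odd $t$. The second has eigenvalue $2-2\cos(\pi t/3)$, which is at least $1$ for odd $t$.
\end{proof}

\begin{lemma}\label{long}
For $i<j$, we have $D_{ij}\le3(j-i)^{\log_23}\sum_{k=i+1}^jD_{k-1,k}$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{three} at the level $\lfloor\frac{i+j}2\rfloor$ and use induction on $j-i$. This gives the inequality with constant $3^{\lceil\log_2(j-i)\rceil}\le3(j-i)^{\log_23}$.
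\end{proof}

For the second part, we adapt the mountain-climbing paths of \cite{djm} to weighted matchings. A similar idea appears in \cite{brvv}, and the encoding by a complementary matching goes back to \cite{js}.

Identify a permutation $\sigma$ with the perfect matching $\{(i,\sigma(i))\}$ between levels and samples, and add matchings as multisets of edges. Then $\sigma+\tau$ consists of doubled edges and of cycles of length at least 4. Let $C$ be one of these cycles. A \emph{chord} is any pair $h=(i,a)$ of a level and a sample on $C$, possibly an edge of $C$. Deleting $i$ and $a$ from $C$ leaves paths with even numbers of vertices, which have a unique perfect matching. Let $M_h$ be this matching together with $h$. If $h\in\sigma$ then $M_h=\sigma\cap C$, and if $h\in\tau$ then $M_h=\tau\cap C$.

\begin{lemma}\label{chords}
There are distinct chords $h_0,h_1,\dots,h_{2m}$ with $h_0\in\sigma$ and $h_{2m}\in\tau$, such that any two consecutive chords $h=(i,a)$ and $h'=(i',a')$ satisfy $(i-i')(a-a')\ge0$ and
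\begin{equation}\label{comp}
M_h+M_{h'}=C+(i,a)+(i',a')-(i,a')-(i',a).
\end{equation}
\end{lemma}
\begin{proof}
Let $p_0,\dots,p_{\ell_1}$ and $q_0,\dots,q_{\ell_2}$ be the two arcs of $C$ from its smallest level to its largest. Even indices correspond to levels and odd indices to samples, so $\ell_1$ and $\ell_2$ are even. Name the arcs so that $q_0q_1\in\sigma$. Then $q_{\ell_2-1}q_{\ell_2}\in\tau$.

Consider the grid $\{0,\dots,\ell_1\}\times\{0,\dots,\ell_2\}$, and call $(s,t)$ even or odd according to the parity of $s+t$. An odd point represents the chord $\{p_s,q_t\}$. Different odd points give different chords, because the only vertices common to both arcs are levels. At an even point, $p_s$ and $q_t$ are of the same kind. Give the point the sign $+$ if $p_s>q_t$ and $-$ if $p_s<q_t$. The only ties are at $(0,0)$, which we mark $+$, and at $(\ell_1,\ell_2)$, which we mark $-$. The other even points on the sides $t=0$ and $s=\ell_1$ are $+$, and those on the sides $s=0$ and $t=\ell_2$ are $-$. So the sign changes exactly twice around the boundary, across the odd points $(0,1)$ and $(\ell_1,\ell_2-1)$.

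Join the two odd corners of every unit square whose even corners have different signs. The degree of an interior odd point is the number of sign changes around its four neighbors, which is even. An odd point on the boundary has odd degree exactly when its two neighbors on the boundary have different signs. Thus $(0,1)$ and $(\ell_1,\ell_2-1)$ are the only points of odd degree, and a simple path connects them. Every step changes $s$ by one, so the path has even length. Let $h_0,\dots,h_{2m}$ be its chords.

Consider a step from $h=(i,a)$ to $h'=(i',a')$. Its unit square corresponds to one edge of each arc, and these edges are $(i,a')$ and $(i',a)$. One even corner compares their levels and the other compares their samples. The signs differ, so $(i-i')(a'-a)\le0$, as required.

Removing these two edges from $C$ leaves two paths, one of which may be a single vertex. Their pairs of endpoints are either $\{i,a\},\{i',a'\}$ or $\{i,i'\},\{a,a'\}$. Now $M_h-h$ is the perfect matching of these paths with $i,a$ deleted, and $M_{h'}-h'$ is the one with $i',a'$ deleted. In both cases the two matchings take complementary sets of alternate edges on each path. This is Eq~(\ref{comp}).
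\end{proof}

\begin{lemma}\label{pairs}
$\Var_\mu(F)\le112\,n^2\sum_{i<j}D_{ij}(F)$.
\end{lemma}
\begin{proof}
For permutations $X,X'$, write
$$\Delta(X,X')=\min\{\mu(X),\mu(X')\}\big(F(X)-F(X')\big)^2.$$
Let $S_d$ be the sum of $\Delta(X,X')$ over ordered pairs that differ at exactly $d$ levels. Then $S_2=2\sum_{i<j}D_{ij}(F)$.

For a cycle $C$ of $\sigma+\tau$, let $\sigma^C$ agree with $\tau$ on $C$ and with $\sigma$ elsewhere. The ordered pairs with a given sum $\sigma+\tau$ form a hypercube with one coordinate for each cycle. They all have the same weight $\mu(\sigma)\mu(\tau)$, and the antipode of $(\sigma,\tau)$ is $(\tau,\sigma)$. By Eq~(\ref{enf}),
\begin{equation}\label{cycles}
2\Var_\mu(F)=\sum_{\sigma,\tau}\mu(\sigma)\mu(\tau)\big(F(\sigma)-F(\tau)\big)^2\le\sum_{\sigma,\tau,C}\mu(\sigma)\mu(\tau)\big(F(\sigma)-F(\sigma^C)\big)^2.
\end{equation}

For each $(\sigma,\tau,C)$, fix chords as in Lemma~\ref{chords}. For even $j$, let $X_j$ equal $M_{h_j}$ on the vertices of $C$ and $\sigma$ elsewhere. For odd $j$, let $Y_j$ equal $M_{h_j}$ on the vertices of $C$ and $\tau$ elsewhere. Then $X_0=\sigma$ and $X_{2m}=\sigma^C$. By Eq~(\ref{tp}) and Eq~(\ref{comp}), for odd $j$,
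\begin{equation}\label{weight}
\mu(\sigma)\mu(\tau)\le\min\{\mu(X_{j-1}),\mu(X_{j+1})\}\,\mu(Y_j).
\end{equation}
Let $\rho(h)=\sum_{Y\ni h}\mu(Y)$. These numbers sum to $n$ over all level--sample pairs, and the chords are distinct. So Cauchy--Schwarz gives
\begin{equation}\label{cauchy}
\big(F(\sigma)-F(\sigma^C)\big)^2\le n\sum_{j\text{ odd}}\frac{\big(F(X_{j-1})-F(X_{j+1})\big)^2}{\rho(h_j)}.
\end{equation}

The map $(\sigma,\tau,C,j)\mapsto(X_{j-1},X_{j+1},h_{j-1},h_j,Y_j)$ is at most two-to-one. Indeed, Eq~(\ref{comp}) recovers $\sigma+\tau$ from $X_{j-1}+Y_j$ and the two chords. The cycle $C$ is the one containing the ends of $h_j$. Outside $C$, the matchings $\sigma$ and $\tau$ agree with $X_{j-1}$ and $Y_j$, and on $C$ there are two possibilities. For each of them, $h_j$ determines $j$.

Let $N(X,X')$ be the number of pairs $(h_{j-1},h_j)$ that occur with $(X_{j-1},X_{j+1})=(X,X')$. Substitute Eq~(\ref{cauchy}) and Eq~(\ref{weight}) into Eq~(\ref{cycles}). Since $h_j\in Y_j$, the sum of $\mu(Y_j)$ over the possible $Y_j$ is at most $\rho(h_j)$. We obtain
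\begin{equation}\label{count}
\Var_\mu(F)\le n\sum_{X\ne X'}N(X,X')\,\Delta(X,X').
\end{equation}

To bound $N$, write $h_{j\pm1}=(i_\pm,a_\pm)$ and $h_j=(i,a)$, so that $a_-=X(i_-)$. Subtracting two instances of Eq~(\ref{comp}) gives
$$X'-X=(i_+,a_+)+(i_-,a)+(i,a_-)-(i_-,a_-)-(i_+,a)-(i,a_+).$$
Suppose the three levels are distinct and the three samples are distinct. Then $X$ and $X'$ differ at exactly these levels, and $a=X'(i_-)$. The chords are determined by $(i_-,i)$, for which there are 6 choices. Otherwise $X\ne X'$ differ by a single swap. In that case either $i_-,i$ are both among the two swapped levels, or $a_-,a$ are both among the two swapped samples. Each alternative leaves at most $4n$ choices for the chords. Hence Eq~(\ref{count}) gives
$$\Var_\mu(F)\le n(8nS_2+6S_3).$$

It remains to show $S_3\le8nS_2$. If $X$ and $X'$ differ at exactly three levels, they are arrangements of the same parity in the hexagon of Lemma~\ref{three}. Every arrangement of the other parity is one swap away from both. If $X,X'$ are odd, take $X''=123$, which has the largest weight. If they are even, take $X''=213$. Its weight is at least that of $231$ and of $312$, and one of these is $X$ or $X'$. In both cases $\mu(X'')\ge\min\{\mu(X),\mu(X')\}$, so
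$$\Delta(X,X')\le2\Delta(X,X'')+2\Delta(X'',X').$$
An ordered pair differing by one swap occurs at most $2n$ times in each of the two terms. Thus $S_3\le8nS_2$ and $\Var_\mu(F)\le56n^2S_2$.
\end{proof}

We can now prove the two theorems.

\begin{proof}[Proof of Theorem~\ref{swap}]
An adjacent pair of levels lies in at most $n^2/4$ intervals $[i,j]$. By Lemmas~\ref{pairs} and~\ref{long},
$$\Var_\mu(F)\le84\,n^{4+\log_23}\sum_{k=1}^LD_{k-1,k}(F)\le\Gamma\,\cE_{Q_w}(F).$$

For the second claim, $\mu(\sigma)$ may be arbitrarily small, so we truncate the weights before applying Eq~(\ref{tv}). For $1\le k,c\le L$, let
$$\psi_{kc}=\log\frac{w(k-1,c-1)\,w(k,c)}{w(k-1,c)\,w(k,c-1)}\ge0.$$
If levels $k-1,k$ hold samples $a,b$, their swap is accepted with probability $\exp(-\sum_{a<c\le b}\psi_{kc})$, where the sum is empty for $a>b$. For $K\ge1$, define the $\mathrm{TP}_2$ matrix
$$w'(i,a)=\exp\Big(\sum_{1\le k\le i}\ \sum_{1\le c\le a}\min\{\psi_{kc},K\}\Big).$$
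The acceptance probabilities for $w$ and $w'$ are either equal or both at most $e^{-K}$. So the two chains can be coupled to agree for $t$ steps with probability at least $1-te^{-K}$.

Since $1\le w'\le e^{Kn^2}$, every permutation has probability at least $e^{-Kn^3}/n!\ge e^{-2Kn^3}$ under the distribution defined by $w'$. Let $t=\lceil\Gamma(Kn^3+2)\rceil$. By the first claim and Eq~(\ref{tv}), $Q_{w'}$ is within $\frac12e^{-2}$ of stationarity after $t$ steps from any start. Take $K$ to be a sufficiently large absolute constant times $\log n$, so that $te^{-K}\le\frac1{10}$. Then
$$\max_{\sigma,\tau}\|Q_w^t(\sigma,\cdot)-Q_w^t(\tau,\cdot)\|_{\mathrm{TV}}\le e^{-2}+\tfrac15<e^{-1}.$$
The left side is submultiplicative in $t$ and bounds the distance to $\mu$ \cite{lp}. Hence $t\lceil\log(1/\varepsilon)\rceil$ steps suffice.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
By Theorem~\ref{swap} and Eq~(\ref{avg}),
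\begin{equation}\label{orbit}
\|f-\Pi f\|^2\le\Gamma\,\cE_Q(f)\quad\text{for all }f.
\end{equation}
The operator $Q$ is nonnegative definite and preserves the kernel of $\Pi$, so its norm there is at most $1-1/\Gamma$. Let $u=f-\Pi f$. Then
$$\|f\|^2-\|Q^sf\|^2=\|u\|^2-\|Q^su\|^2\ge(1-e^{-2s/\Gamma})\|u\|^2\ge(1-e^{-2})\min\Big\{1,\frac s\Gamma\Big\}\|u\|^2.$$
For the rule $R$, we have $\|f\|^2-\|Rf\|^2=\|u\|^2-\|Ru\|^2\le\|u\|^2$ and $\|Rf-Q^sf\|=\|Ru-Q^su\|\le2\|u\|$. By Eq~(\ref{form}) and Eq~(\ref{tri}),
$$\cE_{P_R}(f)\le9\|u\|^2+2\cE_T(Q^sf)\le11\max\Big\{1,\frac\Gamma s\Big\}\,\cE_{P_{Q^s}}(f),$$
where the last step uses $9/(1-e^{-2})<11$. Dividing by the variance of $f$ proves the theorem.
\end{proof}

The comparison extends, with a quadratic loss, to nonreversible schedules such as the even--odd scheme studied in \cite{syed}.

\begin{corollary}
Let $R_1,\dots,R_t$ be exchange rules. If $R_1TR_2T\cdots R_tT$ has norm at most $\frac12$ on functions of mean zero, then $\Gap(P_{pt})\ge1/(22\,\Gamma t^2)$.
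\end{corollary}
\begin{proof}
Let $g$ be symmetric, with mean zero and norm one, and run the schedule from stationarity. By hypothesis, the total change in $g$ has mean square at least $1$. Exchanges do not change $g$, and the change in each update has mean square $2\cE_T(g)$. The triangle inequality gives $\cE_T(g)\ge1/(2t^2)$. By Eq~(\ref{form}), $\cE_{P_\Pi}(f)=\|f-\Pi f\|^2+\cE_T(\Pi f)$, so $\Gap(P_\Pi)\ge1/(2t^2)$. Now apply Theorem~\ref{main}.
\end{proof}

Next we compare different ladders. Inserting temperatures separates levels that used to swap directly, and the bounds in \cite{ls,rudzis} can deteriorate faster than polynomially as levels are added. Lemma~\ref{long} limits the true loss.

\begin{theorem}\label{refine}
Let $J\subset\{0,\dots,L\}$ contain $0$ and $L$, and let $P^J_{pt}$ be parallel tempering on the levels in $J$, with the same kernels $T_i$. Let $\delta$ be the minimum of $\int\min\{\pi_i,\pi_j\}\,\mathrm d\lambda$ over consecutive elements $i,j$ of $J$. Then
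$$\Gap(P_{pt})\ge\frac{\delta^2}{684\,n^{2+\log_23}}\,\Gap(P^J_{pt}).$$
\end{theorem}
\begin{proof}
Let $\gamma=\Gap(P^J_{pt})\le1$, which we may assume is positive. Put $\kappa=3n^{\log_23}$ and
$$\cG=\sum_{i=0}^L\cE_{T_i}(f)+\sum_{k=1}^L\cD_{k-1,k}(f).$$
Eq~(\ref{add}) gives $\cG\le6n\,\cE_{P_{pt}}(f)$. By Eq~(\ref{avg}), Lemma~\ref{long} also holds for the forms $\cD_{ij}$. Let $g$ be obtained from $f$ by integrating out the coordinates in $J$. Apply the definition of $\gamma$ with the other coordinates fixed, then Eq~(\ref{add}) for $P^J_{pt}$, and then Lemma~\ref{long}. This gives
$$\|f-g\|^2\le2\kappa\cG/\gamma.$$

Let $k\notin J$, and let $i<k<j$ be its neighbors in $J$. For some $\alpha\in(0,1)$ we have $\pi_k=\pi_i^\alpha\pi_j^{1-\alpha}/z$, where $\delta\le z\le1$. With $\nu=\min\{\pi_i,\pi_j\}$, it follows that $\nu\le\pi_k\le\max\{\pi_i,\pi_j\}/\delta$. Choosing $l\in\{i,j\}$ to maximize $\pi_l(x)$ shows that
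$$\sum_{l\in\{i,j\}}\min\{\pi_k(x)\pi_l(y),\pi_k(y)\pi_l(x)\}\ge\delta\,\pi_k(x)\nu(y).$$
The function $g$ does not depend on $\theta_i$ or $\theta_j$. View it as a function of $\theta_k$, and let $\Var_k$ denote the variance in this coordinate. Then
$$\cD_{ik}(g)+\cD_{kj}(g)\ge\frac\delta2\,\EE\iint\pi_k(x)\nu(y)\big(g(x)-g(y)\big)^2\lambda(\mathrm dx)\lambda(\mathrm dy)\ge\frac{\delta^2}2\,\EE\,\Var_k(g).$$
On the other hand, each swap form evaluated at $f-g$ is at most $2\|f-g\|^2$. So Lemma~\ref{long} gives
$$\cD_{ik}(g)+\cD_{kj}(g)\le2\kappa\cG+8\|f-g\|^2\le18\kappa\cG/\gamma.$$
By the Efron--Stein inequality for the product measure $\pi_{pt}$,
\[
\Var(f)\le\|f-g\|^2+\sum_{k\notin J}\EE\,\Var_k(g)\le\frac{38\,n\kappa}{\delta^2\gamma}\,\cG\le\frac{684\,n^{2+\log_23}}{\delta^2\gamma}\,\cE_{P_{pt}}(f).\qedhere
\]
\end{proof}

Thus the bound of \cite{ls} may be applied to any such $J$, which replaces $\log L$ in its exponent by $\log|J|$. Together with Theorem~\ref{main}, Theorem~\ref{refine} also shows that no exchange rule on $J$ beats parallel tempering on the full ladder by more than a factor $\delta^{-2}n^{O(1)}$.

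\section{Upper Bounds on the Spectral Gap}
We give two constructions. The first concerns the exponent in Theorem~\ref{swap}. It shows that the order $L^{-3}$, which holds for equally spaced inverse temperatures \cite{gz}, does not extend to all ladders.

\begin{theorem}\label{upper}
For every odd $L\ge3$, there are $0<\beta_0<\dots<\beta_L=1$ and $U_0\le\dots\le U_L$ such that $w(i,a)=e^{\beta_iU_a}$ satisfies
$$\Gap(Q_w)=O\Big(\frac1{L^3\log L}\Big).$$
\end{theorem}

The idea is to divide the ladder into a hot half and a cold half, with only two samples able to visit both. To trade places, they must reach the middle at the same time. This is as slow as a planar random walk finding the corner of a square.

\paragraph{Construction.} Let $n=2m$. Give the first $m$ levels inverse temperature $\frac12$ and the others inverse temperature $1$. Let $m-1$ samples have $U_a=-A$, let two have $U_a=0$, and let $m-1$ have $U_a=A$.

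\begin{proof}[Proof of Theorem~\ref{upper}]
As $A\to\infty$, $\mu$ converges to the uniform distribution on the set $\Omega$ of permutations with all negative samples in the hot half and all positive samples in the cold half. For a fixed $F$, both $\Var_\mu(F)$ and $D_{ij}(F)$ are continuous in $\mu$. It therefore suffices to find a test function for the limit. We can then take $A$ large and perturb the inverse temperatures to make them distinct.

On $\Omega$, each half contains one of the two zero samples. Let their levels be $m-x$ and $m-1+y$, and let $\chi=\pm1$ record which of them is in the hot half. Then $(x,y,\chi)$ is uniform on $\{1,\dots,m\}^2\times\{\pm1\}$. Put $z=x+y-1$. Let $F=\chi\log z$ on $\Omega$ and $F=0$ elsewhere. Since $F$ has mean zero and $\Pr(z\ge m)\ge\frac12$, its variance is at least $\frac12\log^2m$.

Swaps that leave $\Omega$ have weight zero in the limit. Within $\Omega$, the sign $\chi$ changes only when $z=1$, where $F=0$. At most four adjacent swaps change $z$, and each changes $F$ by at most $2/z$. There are at most $z$ pairs $(x,y)$ with a given value of $z$, so
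$$\sum_{k=1}^LD_{k-1,k}(F)\le8\,\EE z^{-2}\le\frac8{m^2}\sum_{z=1}^{2m-1}\frac1z=O\Big(\frac{\log m}{m^2}\Big).$$
Dividing by $2L\,\Var_\mu(F)$ gives the result.
\end{proof}

The second construction shows that Theorem~\ref{main} depends on tempering a single parameter. The definitions of $T$, $\Pi$ and $P_R$ make sense for any positive densities $\pi_i$. We take $\pi_i\propto e^{\langle\beta_i,U\rangle}$ with $\beta_i\in\RR^2$ and $U:\cX\to\RR^2$.

\begin{theorem}\label{two}
For every $L\ge2$ there is $c_L>0$ with the following property. For every $\varepsilon>0$, some two-parameter instance on $2n$ points has $\Gap(P_\Pi)\ge c_L$, while $\Gap(P_R)\le\varepsilon$ for every exchange rule $R$ that changes at most $L$ coordinates in a step.
\end{theorem}

\paragraph{Construction.} Let $z_0,\dots,z_L$ be the vertices of a regular $n$-gon, indexed by $\mathbb Z_n$. Let $u_i$ be the outer unit normal to the side $z_iz_{i+1}$. Take $\cX=\mathbb Z_n\times\{0,1\}$ with counting measure, $U(k,b)=z_k$ and $\beta_i=Au_i$. Call level $i$ \emph{stuck} if it holds $(i,0)$. The kernel $T_i$ fixes $(i,0)$. From any other point, it draws from $\pi_i$ conditioned to avoid $(i,0)$.

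\begin{proof}[Proof of Theorem~\ref{two}]
As $A\to\infty$, $\pi_i$ converges to the uniform distribution on $\{i,i+1\}\times\{0,1\}$. Let $\xi$ be the state in which every level is stuck, so that $\pi_{pt}(\xi)\to4^{-n}$. Its only other rearrangement with nonvanishing probability is the rotation in which each level $i$ holds $(i+1,0)$. This differs from $\xi$ in all $n$ coordinates, so $R$ cannot move there. Stationarity gives $R(\xi,\eta)\le\pi_{pt}(\eta)/\pi_{pt}(\xi)$, and hence $R(\xi,\xi)\to1$ uniformly in $R$. Since $T(\xi,\xi)=1$, testing with the indicator of $\xi$ gives
$$\Gap(P_R)\le\frac{1-R(\xi,\xi)^2}{1-\pi_{pt}(\xi)}\to0.$$

The transition matrix $\frac12(\Pi+T)$ converges as $A\to\infty$, because its entries are built from ratios of finite sums of exponentials in $A$. Consider the limiting chain. From any state, updates can set every level $j$ that is not stuck to $(j+1,1)$. The state then has positive limiting probability, and $\Pi$ can move it to any rearrangement that also does. If all levels are stuck, the rotation frees them. If some but not all are stuck, there is a stuck level $i$ such that level $i-1$, taken modulo $n$, holds $(i,1)$. Exchanging these two samples leaves neither level stuck.

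Repeating this, the state $((j+1,1))_j$ can be reached from every state. So $1$ is a simple eigenvalue of the limiting matrix. By continuity of eigenvalues, $\Gap(\frac12(\Pi+T))$ is bounded away from zero for large $A$. By Eq~(\ref{add}), so is $\Gap(P_\Pi)$.
\end{proof}

\section{Conclusion and Future Directions}
When one parameter is tempered, no way of exchanging samples improves the spectral gap of parallel tempering by more than a polynomial in the number of levels. A larger gain has to come from another part of the algorithm, such as the intermediate distributions or the local moves. We have not determined the best polynomial. The worst-case relaxation time of the swap chain lies between orders $L^3\log L$ and $L^{5+\log_23}$, and we expect the lower end to be closer to the truth. In particular, our bounds leave room for the polynomial savings that matter in practice. It would also be useful to find conditions under which local exchanges suffice for two-parameter families, where Theorem~\ref{two} rules out a general comparison.

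\end{document}
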